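\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of a Steep Loss: Exact Dimension-Free Rates for the Regularized Slide and $0/1$ SVM Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Slide loss of Li and Zhang falls from one to zero across a band of margins of relative width $\nu$, and becomes the hard margin $0/1$ loss at $\nu=0$. Standard generalization bounds grow linearly with its Lipschitz constant $1/\nu$. We show that the true cost is a power of $\log(1/\nu)$ and find the power. Consider the expected loss plus $\lambda\|w\|^2/2$, with $m$ examples from an arbitrary distribution on a Euclidean unit ball of arbitrary dimension, and with $1/m\le\lambda\le1/16$. Put $\alpha=1/(\lambda m)$. For every $\nu\in[0,1]$, the minimax expected excess of this objective is, up to absolute constants,
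\[
\sqrt{\alpha}\,\log^{3/4}\frac{e}{\max\{\nu,\sqrt\alpha\}} .
\]
Global minimizers of the Slide loss support vector machine (SVM) attain this rate when $\nu\ge\sqrt\alpha\log^{5/4}(e/\alpha)$. For narrower slides it is attained after widening the loss if necessary and rescaling the output. By contrast, the unmodified $0/1$ SVM has worst-case excess at least $1/10$. For $0<\nu\le1/2$ we also give a post-processing step, using $O(\sqrt m)$ convex quadratic programs, that does not increase the training objective and leaves an expected generalization gap of order at most $\sqrt\alpha+\alpha/\nu$, up to logarithms.
\end{abstract}

\section{Introduction}
The support vector machine~\cite{cortes} balances the norm of a linear classifier against a loss charged to examples with a small margin. Bounded losses, such as the ramp loss and the hard margin $0/1$ loss~\cite{collobert,brooks,wang}, limit the influence of outliers. Li and Zhang~\cite{lizhang} argued that correctly classified examples inside the margin should be penalized by degrees. For parameters $0\le\epsilon<v\le1$, their model $\ell_s$-SVM is
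\[
\min_{w,b}\ \frac12\|w\|^2+C\sum_{i=1}^m\ell_s\big(1-y_i(\ip{w}{x_i}+b)\big),\qquad
\ell_s(t)=\min\Big\{1,\frac{(t-\epsilon)_+}{v-\epsilon}\Big\}.
\]
They derived optimality conditions and an algorithm, and gave experimental evidence that the grading helps generalization. We ask how much grading is needed, and what a steep slide costs in accuracy.

Suppose $\|x\|\le R$. Rescaling $x$, $w$ and $b$ reduces the model to the following form. The sample $S$ consists of $m$ independent draws of $(x,y)\in\R^n\times\{\pm1\}$ with $\|x\|\le1$. A classifier $f=(w,b)$ has margin $y(\ip{w}{x}+b)$. For a loss $\varphi$, let $L(f)$ be the expected loss of the margin and $L_S(f)$ its average over $S$. Define
\begin{equation}\label{model}
F(f)=\frac\lambda2\|w\|^2+L(f),\qquad F_S(f)=\frac\lambda2\|w\|^2+L_S(f),\qquad F^*=\inf_fF(f).
\end{equation}
Then $\ell_s$-SVM minimizes $F_S$ with
\[
\varphi_\nu(t)=\min\Big\{1,\frac{(1-t)_+}{\nu}\Big\},\qquad
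\nu=\frac{v-\epsilon}{1-\epsilon},\qquad
\alpha:=\frac1{\lambda m}=\frac{CR^2}{(1-\epsilon)^2}.
\]
The ramp loss is $\varphi_1$, and the hard margin loss is $\varphi_0(t)=\mathbf 1\{t<1\}$. We study the \emph{excess objective} $F(f)-F^*$. It measures whether a classifier achieves the best balance of norm and confidence on new data. For $\nu=0$, $F(f)$ is the error under adversarial perturbations of length less than $\gamma=1/\|w\|$, plus $\lambda/(2\gamma^2)$.

Earlier work depends polynomially on $1/\nu$. The contraction bounds of Koltchinskii and Panchenko~\cite{kp} and Bartlett and Mendelson~\cite{bm} give excess $O(\sqrt\alpha/\nu)$. Widening the loss then gives $O(\alpha^{1/4})$ at $\nu=0$, in line with the $m^{-1/4}$ rate for margin distributions in~\cite{kp}. Uniform convergence over a ball cannot improve on $\sqrt\alpha/\nu$ (Remark~\ref{rem:uniform}). The stability analysis of regularized minimizers~\cite{be,ssss} avoids uniform convergence, but it needs a convex loss. The sharp margin bounds of~\cite{hk,ls} control misclassification on new data rather than the margin attained there.

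For a prescribed robustness radius, Diakonikolas, Kane and Manurangsi~\cite{dkm} use a sample size quadratic in the inverse tolerance. Bhattacharjee, Jha and Chaudhuri~\cite{bjc} show that no dimension-free rate exists at zero tolerance. Finally, maximum margin problems have small coresets~\cite{gj}. Used at a single scale, coresets would lead to a rate near $\alpha^{1/3}$ for \eqref{model} at $\nu=0$.

We assume throughout that $1/m\le\lambda\le1/16$, so that $\alpha\le1$. There is no assumption on the dimension or on the labels. Our contributions are the following.
\begin{itemize}
\item We prove that the minimax expected excess objective is of order $\sqrt\alpha\log^{3/4}(e/\max\{\nu,\sqrt\alpha\})$ for all $\nu\in[0,1]$ (Theorem~\ref{thm:main}). Thus the Lipschitz constant is replaced by the $3/4$ power of its logarithm. At fixed $\lambda$, the discontinuous hard margin objective has the exact rate $m^{-1/2}\log^{3/4}m$.
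\item We determine, up to logarithms, how much grading the unmodified SVM needs. Its global minimizers are minimax optimal for $\nu\ge\sqrt\alpha\log^{5/4}(e/\alpha)$. Their worst-case excess is at least of order $\min\{1,\alpha/\nu\}$, so it does not tend to zero for the $0/1$ loss.
\item For $0<\nu\le1/2$, we give a polynomial-time refinement of the output of any solver. It does not increase $F_S$, and its expected generalization gap is at most $\sqrt\alpha+\alpha/\nu$ up to logarithms (Theorem~\ref{thm:alg}).
\end{itemize}
These results concern the objective \eqref{model}, not the misclassification rate alone. We do not claim that global minimizers can be computed efficiently.

The proofs rest on the feature that distinguishes the Slide loss: all of its decrease takes place at positive margins. Multiplying a classifier by $1+s$ therefore repairs margin deficits of order $s$ at a cost of order $s$. It follows that near-minimizers whose margins agree to within $s$ have different losses on a mass of order $s$ only. Each of the $\log(1/\nu)$ dyadic scales can then contribute to the error, and the exponent $3/4$ reflects how these scales share one set of support vectors.

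Section~\ref{sec:geo} studies near-minimizers on a fixed sample. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:alg} gives the algorithm.

\section{Theoretical analysis for near-minimizers}\label{sec:geo}
We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, which may change between occurrences. Selections of minimizers are assumed measurable. Put
\[
V=1/\lambda\in[16,m],\qquad \Lambda=\log(e/\alpha),\qquad J=\log(e/\nu),\qquad \zeta=\sqrt\alpha\,J^{3/4}.
\]

\begin{definition}
A \emph{confidence loss} is a nonincreasing function $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[2,\infty)$.
\end{definition}

In this section and the next, unless stated otherwise, $\varphi$ is a $(1/\nu)$-Lipschitz confidence loss with $0<\nu\le1$. This includes $\varphi_\nu$ for $0<\nu\le1/2$. For each $t$, the value $\varphi(rt)$ is nonincreasing in $r>0$, and
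\begin{equation}\label{scale}
\varphi((1+4r)t)\le\varphi(t+r)\quad(0\le r\le\tfrac14),\qquad
\varphi((1+r)t)\ge\varphi(t+2r)\quad(r\ge0).
\end{equation}
Indeed, the first inequality is trivial for $t\le1/4$, the second is trivial for $t\ge2$, and otherwise both follow from monotonicity.

Clipping the bias to $|b|\le\|w\|+2$ changes no loss value of $rf$ for any $r\ge1$. We always clip the biases of the classifiers that we output.

Let $Z$ be a sample of $m$ or $2m$ points. Write $z_i=y_ix_i$, and let $f_i=\ip{w}{z_i}+y_ib$ be the margin of $f$ at point $i$. Define
\[
\cH(Z)=\Big\{(w,b):\ w=\sum_ia_iz_i,\ \ 0\le a_i\le\frac\alpha\nu,\ \ \sum_ia_i\le4V,\ \ \|w\|^2\le2V,\ \ |b|\le2\sqrt V\Big\}.
\]
The next proposition collects the properties of this set. Part (a) uses the observation of~\cite{lizhang} that support vectors have positive margin. Part (c) combines Maurey's sampling argument~\cite{pisier} with the perceptron covering argument of Zhang~\cite{zhang}, and is closely related to coresets~\cite{gj}.

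\begin{proposition}\label{prop:hull}
\begin{itemize}
\item[(a)] $F_Z$ has a global minimizer, and every global minimizer, once clipped, lies in $\cH(Z)$.
\item[(b)] For a standard Gaussian vector $\Gamma$, we have $\E\sup_{(w,b)\in\cH(Z)}\ip{\Gamma}{w}\lesssim V\sqrt J$.
\item[(c)] For $0<s\le1$ there is $\cN_s\subseteq\cH(Z)$ with $\log|\cN_s|\lesssim V\Lambda/s$ such that each $f\in\cH(Z)$ has a representative $\pi_sf\in\cN_s$. Their margins on $Z$ differ by at most $s$, and their values of $\lambda\|w\|^2$ differ by at most $s$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Since $F_Z(0)\le1$, we may restrict to the compact set where $\|w\|^2\le2V$ and $|b|\le\sqrt{2V}+2\le2\sqrt V$. At a minimizer, the first-order condition for Lipschitz functions~\cite{clarke} gives $w=\sum a_iz_i$ and $\sum a_iy_i=0$, where $0\le a_i\le V/(|Z|\nu)$ and $a_i=0$ whenever $f_i<1/2$. Hence $\frac12\sum a_i\le\sum a_if_i=\|w\|^2\le2V$.

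(b) For $t\ge0$ the supremum is at most $4Vt+(\alpha/\nu)\sum_i(\ip{\Gamma}{z_i}-t)_+$. Its expectation is at most $4Vt+(2V/\nu)e^{-t^2/2}$. Take $t=\sqrt{2J}$.

(c) Let $k=\lceil16V/s\rceil$. Draw $k$ independent vectors, each equal to $z_i$ with probability $a_i/(4V)$ and to $0$ otherwise. Their sum times $4V/k$ has mean $w$ and total variance at most $16V^2/k$. So some outcome $w'$ satisfies $\|w-w'\|^2\le16V^2/k$.

While $|\ip{w-w'}{z_i}|>s/4$ for some $i$, add $\pm sz_i/4$ to $w'$, with the sign of that inner product. Each step lowers $\|w-w'\|^2$ by at least $s^2/16$, so there are at most $k$ steps. The final $w'$ is determined by two multisets, each of size at most $k$, drawn from at most $4m$ vectors. There are at most $\binom{4m+k}{k}^2\le\exp(cV\Lambda/s)$ possibilities.

Encode $f$ by this $w'$, by $\lfloor2b/s\rfloor$ and by $\lfloor\lambda\|w\|^2/s\rfloor$. Choose one classifier for each code that occurs.
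\end{proof}

We next show that every finite family of vectors has a large subfamily with Gaussian tails about a point of its convex hull. The proof is a density increment argument. Decompositions in a similar spirit appear in~\cite{eldan}.

\begin{lemma}\label{lem:loc}
Let $w_1,\dots,w_N$ lie within distance $\rho$ of a point $w_0$, and let $\kappa>0$. There are $I\subseteq\{1,\dots,N\}$ with $|I|\ge Ne^{-\kappa\rho^2}$ and $u\in\operatorname{conv}\{w_j:j\in I\}$ such that
\[
\#\{j\in I:\ip{w_j-u}{z}\ge t\}\le e^{-\kappa t^2}|I|\qquad\text{for all }\|z\|\le1,\ t>0.
\]
\end{lemma}
\begin{proof}
For nonempty $I$, let $u_I$ be the projection of $w_0$ onto $\operatorname{conv}\{w_j:j\in I\}$. Choose $I$ to maximize $\log|I|+\kappa\|u_I-w_0\|^2$, and put $u=u_I$. Comparison with the full index set gives the bound on $|I|$.

Let $I'$ be the set counted in the statement, and suppose it is nonempty. Then $\ip{u_{I'}-u}{z}\ge t$. The projection inequality gives
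\[
\|u_{I'}-w_0\|^2\ge\|u-w_0\|^2+\|u_{I'}-u\|^2\ge\|u-w_0\|^2+t^2 .
\]
By maximality, $\log|I'|+\kappa t^2\le\log|I|$.
\end{proof}

Define the suboptimality on $Z$ and the distance between loss vectors by
\[
\operatorname{gap}(f)=F_Z(f)-\min F_Z,\qquad
d(f,g)^2=\frac1{|Z|}\sum_i\big(\varphi(f_i)-\varphi(g_i)\big)^2 .
\]
The following proposition is the key step. Its first bound, $s+\eta$, does not involve the Lipschitz constant.

\begin{proposition}\label{prop:entropy}
Let $\cC$ be a finite set of classifiers with $\|w\|^2\le8V$, $|b|\le4\sqrt V$ and $\operatorname{gap}(f)\le\eta$. Suppose their weight vectors form a set of diameter at most $\rho$. For $0<s\le1$ there is $\cA\subseteq\cC$ such that
\[
\log|\cA|\lesssim\frac{\rho^2}{s^2}+\log\frac Vs,\qquad
d(f,\cA)^2\lesssim\min\Big\{s+\eta,\frac{s^2}{\nu^2}\Big\}\quad\text{for all }f\in\cC .
\]
\end{proposition}
\begin{proof}
Put $D=\min\{s+\eta,s^2/\nu^2\}$. Let $\cA$ be a maximal subset of $\cC$ with pairwise squared distances greater than $c_0D$, for a large absolute constant $c_0$. It remains to bound $|\cA|$.

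At the cost of a factor $c\sqrt V/s^2$, pass to a subfamily in which $\lambda\|w\|^2$ varies by at most $s$ and $b$ varies by at most $s/20$. Apply Lemma~\ref{lem:loc} with $\kappa=150/s^2$ to obtain a further subfamily $I$ and a vector $u$. It suffices to prove that $|I|=1$.

Let $g=(u,b_0)$, where $b_0$ is the bias of some member of $I$, and let $f$ be uniform on $I$. For each point $i$ and each sign,
\begin{equation}\label{tail}
\Pr\{\pm(f_i-g_i)\ge s/20+t\}\le e^{-150t^2/s^2}\qquad(t>0).
\end{equation}
The Lipschitz property therefore gives $\E\,d(f,g)^2\lesssim s^2/\nu^2$.

Now put $h=(1+s)g$. Each member $f=(w,b)$ of $I$ satisfies $\lambda\|u\|^2\le\min\{8,\lambda\|w\|^2+s\}$. For $0\le r\le1$ we have $(1+r)^2(1+s)^2-1\le3s+12r$. So $\operatorname{gap}(f)\le\eta$ implies
\begin{equation}\label{compare}
L_Z(f)\le L_Z((1+r)h)+\eta+13s+48r .
\end{equation}
Write $\varphi(t)=\Pr\{\Theta>t\}$ for a random threshold $\Theta\ge1/2$. Let $i$ be a uniform point of $Z$, with $f,i,\Theta$ independent. Define
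\[
M=\E\big(\varphi(h_i)-\varphi(f_i)\big)_+=\Pr\{h_i<\Theta\le f_i\}.
\]
Then $L_Z(h)\le\E L_Z(f)+M$. We bound $M$ in terms of itself, using the events $E_j=\{(j-1)s<\Theta-h_i\le js\}$ for $j\ge1$.

If $js\le1/4$, then on $E_j$ we have $h_i\ge1/4$ and hence $h_i<\Theta\le(1+4js)h_i$. By \eqref{compare},
\[
\Pr(E_j)\le L_Z(h)-L_Z((1+4js)h)\le M+\eta+205js .
\]
The resulting bound on $\Pr(E_j)$ is trivial if $js>1/4$. Moreover, on $E_j$,
\[
\Theta-g_i=\frac{\Theta-h_i+s\Theta}{1+s}\ge\frac{js}4\ge\frac s{20}+\frac{js}5 ,
\]
so \eqref{tail} gives $\Pr\{f_i\ge\Theta\mid E_j\}\le e^{-6j^2}$. Since $\sum_jje^{-6j^2}\le1/400$, we get $M\le(M+\eta+205s)/400$, and thus $M\le\eta+s$. Using \eqref{compare} with $r=0$,
\[
\E\,d(f,h)^2\le\E|\varphi(f_i)-\varphi(h_i)|=\E L_Z(f)-L_Z(h)+2M\le3\eta+15s .
\]

Two independent members $f,f'$ of $I$ therefore satisfy $\E\,d(f,f')^2\lesssim D$, with a constant independent of $c_0$. If $|I|\ge2$, this expectation is at least $c_0D/2$. Hence $|I|=1$ when $c_0$ is large enough.
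\end{proof}

\section{Upper bounds for $\ell_s$-SVM}\label{sec:upper}
Let $S'$ be an independent copy of $S$, and let $Z$ be the combined sample. We condition on the $m$ unordered pairs formed by corresponding points of $S$ and $S'$. Independent fair signs then decide which point of each pair belongs to $S$. Objects defined from $Z$ are chosen independently of these signs. Note that $\cH(S)\subseteq\cH(Z)$.

The process
\[
\Delta(f)=L_Z(f)-L_S(f)=\tfrac12\big(L_{S'}(f)-L_S(f)\big)
\]
is centered, and its increments are sub-Gaussian for the metric $d/\sqrt m$. We use two results from~\cite[Chapter 2]{talagrand}.
\begin{itemize}
\item \emph{Generic chaining.} If $\cC$ is finite and $\cA_k\subseteq\cC$ satisfies $\log|\cA_k|\lesssim2^k$ for $k\ge k_0$, then
\begin{equation}\label{chain}
\sqrt m\ \E\max_{f\in\cC}|\Delta(f)|\lesssim2^{k_0/2}+\max_{f\in\cC}\sum_{k\ge k_0}2^{k/2}d(f,\cA_k).
\end{equation}
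\item \emph{Talagrand's majorizing measure theorem.} A finite set $W\subset\R^n$ has partitions into at most $2^{2^k}$ cells, for $k\ge0$, with the following property. If $\rho_k(w)$ is the diameter of the cell of $w$ in the $k$th partition, then
\begin{equation}\label{mm}
\sum_{k\ge0}2^{k/2}\rho_k(w)\lesssim\E\max_{w'\in W}\ip{\Gamma}{w'}\qquad\text{for all }w\in W.
\end{equation}
\end{itemize}

\subsection{Rescaled Minimizers}
We first allow the minimizer to be multiplied by a scalar, which leaves its decision boundary unchanged.

\begin{theorem}\label{thm:upper}
Let $\varphi$ be a $(1/\nu)$-Lipschitz confidence loss, let $\hat f$ be a global minimizer of $F_S$, and put $\tilde f=(1+\min\{1,9\zeta\})\hat f$. Then
\[
\E F(\tilde f)-F^*\le\E\big[F(\tilde f)-F_S(\hat f)\big]\lesssim\sqrt\alpha\,\log^{3/4}(e/\nu).
\]
\end{theorem}
\begin{proof}
The first inequality holds because $\E F_S(\hat f)\le\E F_S(f)=F(f)$ for every fixed $f$. Since $F(\tilde f)\le5$, we may assume $\zeta\le1/16$. Define
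\[
\cG=(1+4\zeta)\cN_\zeta,\qquad \cG_\eta=\{f\in\cG:\operatorname{gap}(f)\le\eta\}.
\]

\emph{Step 1: chaining.} We claim that
\begin{equation}\label{local}
\E\max_{f\in\cG_\eta}|\Delta(f)|\lesssim\zeta+\sqrt{\zeta\eta},
\end{equation}
where an empty maximum is zero. Apply \eqref{mm} to the weight vectors of $\cG$. For $k\ge k_0=\lceil\log_2V\rceil$ put
\[
s_k(f)=\min\{1,\ 2^{-k/2}\rho_k(w)+V^24^{-k}\}.
\]
This number is constant on each cell, and Proposition~\ref{prop:hull}(b) gives
\begin{equation}\label{budget}
\sum_{k\ge k_0}2^ks_k(f)\lesssim V\sqrt J .
\end{equation}
Apply Proposition~\ref{prop:entropy} with $s=s_k$ to the part of $\cG_\eta$ in each cell. Since $\rho_k^2\le32V$, we have $\rho_k^2/s_k^2+\log(V/s_k)\lesssim2^k$. The union $\cA_k$ of the resulting sets thus has $\log|\cA_k|\lesssim2^k$ and
\[
d(f,\cA_k)\lesssim\min\big\{\sqrt{s_k(f)}+\sqrt\eta,\ s_k(f)/\nu\big\}.
\]
Let $K$ be the least integer with $2^K\ge\min\{m\zeta,V/\nu^3\}$. Then $K\ge k_0$ and $K-k_0+1\lesssim J$. By the Cauchy--Schwarz inequality and \eqref{budget},
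\[
\sum_{k=k_0}^K2^{k/2}d(f,\cA_k)\lesssim\big(J\cdot V\sqrt J\big)^{1/2}+\sqrt{2^K\eta}\lesssim\sqrt m\,\big(\zeta+\sqrt{\zeta\eta}\big).
\]
There are two cases for the terms with $k>K$.
\begin{itemize}
\item If $V/\nu^3\le m\zeta$, then by \eqref{budget} their sum is $\lesssim\nu^{-1}2^{-K/2}V\sqrt J\le\sqrt{\nu JV}\le\sqrt V$.
\item Otherwise $\nu^3<\alpha/\zeta\le\sqrt\alpha$, so $\Lambda\le6J$. Then $\log|\cG|\lesssim VJ/\zeta\le m\zeta\le2^K$. We may take $\cA_k=\cG_\eta$ for $k>K$, and these terms vanish.
\end{itemize}
Now \eqref{chain} proves \eqref{local}.

\emph{Step 2: peeling.} Let $U=\max_{f\in\cG}(\Delta(f)-\operatorname{gap}(f)/2)$, and let $Y_j$ be the maximum in \eqref{local} for $\eta=2^j\zeta$. Then
\[
U\le Y_0+\sum_{j\ge1}(Y_j-2^{j-2}\zeta)_+ .
\]
Changing one sign changes $Y_j$ by at most $1/m$, so $\operatorname{Var}Y_j\le1/m\le\zeta^2$. For $j$ above an absolute constant, \eqref{local} gives $\E Y_j\le2^{j-3}\zeta$. The inequality $(y-a)_+\le y^2/(4a)$, applied with $y=Y_j-\E Y_j$ and $a=2^{j-3}\zeta$, bounds the expectation of the $j$th term by $2^{1-j}\zeta$. Each of the remaining terms has expectation $O(\zeta)$. Hence $\E U\lesssim\zeta$.

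\emph{Step 3: comparison.} Let $f^\circ=\pi_\zeta\hat f$ and $g=(1+4\zeta)f^\circ\in\cG$. At every point of $Z$,
\[
\varphi(\tilde f_i)\le\varphi(g_i)\le\varphi(\hat f_i).
\]
The second inequality follows from \eqref{scale}. For the first, we may assume $g_i>1/2$. Then $f_i^\circ>2/5$ and $\hat f_i>1/4$, so $(1+4\zeta)\hat f_i\ge f_i^\circ$. Since $(1+4\zeta)^2\le1+9\zeta$, we get $\tilde f_i\ge g_i$.

The penalty terms of $\hat f$, $g$ and $\tilde f$ differ by $O(\zeta)$. Therefore
\[
F_S(g)\le F_S(\hat f)+c\zeta,\qquad F_{S'}(\tilde f)\le F_{S'}(g)+c\zeta .
\]
Let $f^Z$ minimize $F_Z$. Since $F_S(\hat f)\le F_S(f^Z)$,
\[
\operatorname{gap}(g)\le c\zeta+\Delta(g)-\Delta(f^Z)\le c\zeta+U+\tfrac12\operatorname{gap}(g)-\Delta(f^Z).
\]
As $\E\Delta(f^Z)=0$, this gives $\E\operatorname{gap}(g)\lesssim\zeta$, and then $\E\Delta(g)\lesssim\zeta$. Finally, $\tilde f$ is independent of $S'$, so
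\[
\E F(\tilde f)=\E F_{S'}(\tilde f)\le\E[F_S(g)+2\Delta(g)]+c\zeta\le\E F_S(\hat f)+c\zeta .\qedhere
\]
\end{proof}

Smoothing removes the need for any continuity of the loss.

\begin{corollary}\label{cor:any}
Let $\varphi$ be any confidence loss that vanishes on $[1,\infty)$, and define $F$ using $\varphi$. Put $\nu=\sqrt\alpha$, and let $\tilde f$ be the classifier of Theorem~\ref{thm:upper} for the loss $\varphi^\sharp(t)=\nu^{-1}\int_0^\nu\varphi(t-u)\,du$. Then $\E F(\tilde f)-F^*\lesssim\sqrt\alpha\,\Lambda^{3/4}$.
\end{corollary}
\begin{proof}
We may assume $\nu\le1/4$. The function $\varphi^\sharp\ge\varphi$ is a $(1/\nu)$-Lipschitz confidence loss. By \eqref{scale}, $\varphi^\sharp((1+4\nu)t)\le\varphi^\sharp(t+\nu)\le\varphi(t)$. So its objective $F^\sharp$ satisfies $F\le F^\sharp$ and $\inf F^\sharp\le F^*+c\nu$. Apply Theorem~\ref{thm:upper}.
\end{proof}

For the hard margin loss, $\varphi^\sharp$ is a Slide loss up to a change of scale.

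\subsection{Unmodified Minimizers}
To remove the rescaling we only need approximate optimality along a ray. Define
\[
\cR(S)=\big\{f\in\cH(S):\ F_S(f)\le F_S((1+r)f)+\sqrt\alpha\ \text{ for all }0\le r\le1\big\}.
\]

\begin{proposition}\label{prop:ray}
For a $(1/\nu)$-Lipschitz confidence loss and $\sqrt\alpha\le r\le1$,
\begin{align}
\E\sup_{f\in\cR(S)}\big[L(f)-L_S(f)\big]&\lesssim\sqrt\alpha\,\Lambda^{3/2}+\alpha\Lambda^2/\nu,\label{raya}\\
\E\sup_{f\in\cR(S)}\big[L(f)-L((1+r)f)\big]&\lesssim r+\alpha\Lambda^2/\nu.\label{rayb}
\end{align}
\end{proposition}
\begin{proof}
By Jensen's inequality we may replace $L$ by $L_{S'}$. For a vector $D$ indexed by $Z$, write $S[D]$ and $S'[D]$ for its averages over the two samples. Each $f\in\cR(S)$ has $\lambda\|w\|^2/2\le1$, so \eqref{scale} gives
\begin{equation}\label{band}
S[\varphi(f)-\varphi(f+t)]\le12t+\sqrt\alpha
\end{equation}
for $0\le t\le1/4$. Here $f+t$ denotes the vector of margins $f_i+t$. For larger $t$ the bound is trivial.

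Let $s$ range over $1,\frac12,\dots,s_*$, where $s_*\in(\alpha/2,\alpha]$. There are $O(\Lambda)$ such scales. Put $\psi_s=\varphi(\pi_sf+3s)$, so that $\varphi(f+4s)\le\psi_s\le\varphi(f+2s)$. Then
\[
\varphi(f)=\psi_1+\sum_{s>s_*}D_s+\big(\varphi(f)-\psi_{s_*}\big),\qquad D_s=\psi_{s/2}-\psi_s .
\]
The last term has entries in $[0,4\alpha/\nu]$. The vector $D_s$ has entries in $[0,\min\{1,3s/\nu\}]$, and it takes at most $\exp(cV\Lambda/s)$ values as $f$ ranges over $\cH(Z)$.

For a fixed $D$ with entries in $[0,M]$, the difference $S'[D]-S[D]$ is a sum of random signs whose squared coefficients total at most $M(S[D]+S'[D])/m$. This quantity does not depend on the signs. Put $\xi_s=c\alpha\Lambda/\max\{s,\nu\}$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$, all scales and all $f$ satisfy
\[
S'[D_s]-S[D_s]\le\sqrt{\xi_s\big(S[D_s]+S'[D_s]\big)},
\]
as well as $S'[\psi_1]-S[\psi_1]\lesssim\sqrt{\alpha\Lambda}$. The exceptional event contributes at most $\alpha$ to either expectation. Solving the displayed inequality gives
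\begin{equation}\label{relative}
S'[D_s]-S[D_s]\le\xi_s+\sqrt{2\xi_sS[D_s]}.
\end{equation}
By \eqref{band}, $S[D_s]\le48s+\sqrt\alpha$. So the right side of \eqref{relative} is $\lesssim\sqrt{\alpha\Lambda}+\alpha\Lambda/\nu$. Summing over the scales proves \eqref{raya}.

For \eqref{rayb}, take the scale $s_1\in[r,2r)$. By \eqref{scale}, $\varphi((1+r)f)\ge\psi_{s_1}$. Inequality \eqref{relative} implies $S'[D_s]\le2S[D_s]+2\xi_s$. Summing over $s_*<s\le s_1$ and using \eqref{band} once,
\[
S'[\varphi(f)-\psi_{s_1}]\le2(48s_1+\sqrt\alpha)+c\alpha\Lambda^2/\nu .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:plain}
Let $\varphi$ be a $(1/\nu)$-Lipschitz confidence loss, or the Slide loss $\varphi_\nu$ with $0<\nu\le1$. Every global minimizer $\hat f$ of $F_S$ satisfies
\[
\E F(\hat f)-F^*\lesssim\sqrt\alpha\,\log^{3/4}\frac e\nu+\frac\alpha\nu\log^2\frac e\alpha .
\]
\end{theorem}
\begin{proof}
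For a confidence loss, $\hat f\in\cR(S)$ and $F(\hat f)\le F(\tilde f)+L(\hat f)-L(\tilde f)$. Combine Theorem~\ref{thm:upper} with \eqref{rayb}.

The remaining case is $\varphi_\nu$ with $\nu>1/2$. This loss is $2$-Lipschitz, so the contraction bound~\cite{kp,bm} on the set $\|w\|^2\le2V$, $|b|\le2\sqrt V$ gives excess $O(\sqrt\alpha)$.
\end{proof}

\begin{remark}\label{rem:uniform}
No such bound holds for the generalization gap uniformly over a ball. Let $y=1$ and let $x$ be uniform on the $n$ coordinate vectors. Take $b=1-\nu$, and let $w$ equal $\sqrt\alpha$ on the observed coordinates and $0$ elsewhere. Then $\|w\|^2\le V$, while for the loss $\varphi_\nu$ we have $L(f)-L_S(f)\ge\min\{1,\sqrt\alpha/\nu\}-m/n$.
\end{remark}

\section{Lower bounds and the minimax rate}\label{sec:lower}
In this section $\varphi=\varphi_\nu$ with $0\le\nu\le1$. A learner is any rule, possibly randomized, that maps $S$ to a pair $(w,b)$.

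An \emph{atom} $z$ of mass $q$ consists of the two examples $(z,+1)$ and $(-z,-1)$, each with probability $q/2$. Its loss is
\[
\ell_f(z)=\tfrac12\big[\varphi(\ip wz+b)+\varphi(\ip wz-b)\big].
\]

\subsection{Two Preliminary Lemmas}
The first lemma is a form of Assouad's method~\cite{tsybakov}.

\begin{lemma}\label{lem:assouad}
Suppose a distribution $P_0$ contains disjoint pairs of atoms $z_p^+,z_p^-$, each atom of mass $q_p/2$. Suppose that for every sign vector $\omega$, its objective $F_0$ has a global minimizer $f^\omega$ with loss $0$ on all $z_p^{\omega_p}$ and loss $1$ on all $z_p^{-\omega_p}$. Then every learner has expected excess at least $\frac1{16}\sum_p\min\{q_p,\sqrt{q_p/m}\}$ on some distribution with the same support.
\end{lemma}
\begin{proof}
Put $\delta_p=\frac14\min\{1,(mq_p)^{-1/2}\}$. Let $P_\omega$ give $z_p^\pm$ the mass $q_p(1\pm\omega_p\delta_p)/2$ and agree with $P_0$ elsewhere. Write $X_p(f)=\ell_f(z_p^+)-\ell_f(z_p^-)\in[-1,1]$. Since $F_0(f)\ge F_0(f^\omega)$, the objective of $P_\omega$ satisfies
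\[
F_\omega(f)-F_\omega(f^\omega)\ge\sum_p\frac{q_p\delta_p}2\big(1+\omega_pX_p(f)\big).
\]
If two sign vectors differ only at $p$, the corresponding laws of $S$ have relative entropy at most $3mq_p\delta_p^2\le3/16$. By Pinsker's inequality their total variation distance is below $1/2$. For uniform $\omega$, the output of any learner therefore has $\E\,\omega_pX_p\ge-1/2$. Summing over $p$ proves the lemma.
\end{proof}

The second lemma fixes the scale and the bias. Let $a=2\sqrt\lambda\le1/2$, and let $e_0$ be a coordinate vector. We call the atom $ae_0$ the \emph{anchor}. For a classifier put $\mu=aw_0$ and $\theta=|\mu-1|+|b|$. Note that $\lambda w_0^2/2=\mu^2/8$.

\begin{lemma}\label{lem:anchor}
Suppose the anchor has mass $q_0\ge3/4$, and write $F(f)=\mu^2/8+q_0\ell_f(ae_0)+B(f)$. Let $f^*$ have $\mu=1$, $b=0$ and $B(f^*)\le1/4$. If $B(f)-B(f^*)\ge-\theta/8$ for every $f$, then $f^*$ minimizes $F$.
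\end{lemma}
\begin{proof}
Since $B\ge0$, it suffices to show that $A:=(\mu^2-1)/8+q_0\ell_f(ae_0)\ge\min\{1/4,\theta/8\}$. Put $t=(1-\mu+|b|)_+$, so that $\ell_f(ae_0)\ge\frac12\min\{1,t\}$. If $t\ge1$, then $A\ge1/4$. Otherwise $A\ge(\mu-1)/4+3t/8$. For $\mu\ge1$ we have $\theta\le2(\mu-1)+t\le8A$. For $\mu<1$ we have $\theta=t\ge1-\mu$, so again $A\ge\theta/8$.
\end{proof}

\subsection{The Exponent $3/4$ Is Necessary}
\begin{theorem}\label{thm:lower}
For each $\nu\in[0,1]$ there is a dimension $n$ in which every learner has, on some distribution,
\[
\E F(f)-F^*\gtrsim\sqrt\alpha\,\log^{3/4}\frac e{\max\{\nu,\sqrt\alpha\}} .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the bound $\sqrt\alpha$.} Let $N=\lfloor V/16\rfloor$. Give the anchor mass $7/8$, and spread mass $1/8$ evenly over the atoms $\pm e_1,\dots,\pm e_N$. Let $f^\omega$ have $\mu=1$, $b=0$ and $w_i=\omega_i$. Then $B(f^\omega)\le1/4$.

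For any $f$, the two losses in pair $i$ sum to at least $1+(1-|w_i|)_+-2\theta$. Also $(w_i^2-1)/2\ge-(1-|w_i|)_+$. Since $\lambda N\le1/16$, these give $B(f)-B(f^\omega)\ge-\theta/8$. Lemmas~\ref{lem:assouad} and~\ref{lem:anchor} yield excess $\gtrsim\sqrt\alpha$.

\emph{Step 2: a construction with $k$ levels.} Put $\beta=1/5000$. Let $k$ be the largest positive integer with
\[
\beta4^{-k}/(8k)\ge64\max\{\nu,\sqrt\alpha\}.
\]
If there is none, the logarithm in the theorem is bounded and Step 1 suffices. Otherwise $k\gtrsim\log(e/\max\{\nu,\sqrt\alpha\})$. For $1\le j\le k$ set
\[
N_j=\lceil V\rceil4^j,\qquad \sigma_j=\frac{\beta V}{4kN_j},\qquad \tau=\frac{\sigma_k}{64}\ge\max\{\nu,\sqrt\alpha\}.
\]
Thus $\sigma_{j+1}=\sigma_j/4$, and $\varphi(1-t)\ge\min\{1,t/\tau\}$ for $t\ge0$. Take orthonormal vectors $e_0$ and $e_{j,i}$, for $i\le N_j$. The distribution $P_0$ has the following atoms.
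\begin{itemize}
\item The \emph{probes} of level $j$ share the mass $\sqrt k\,\sigma_j/32$ evenly. They are
\[
a\big(1-\tfrac{31}{32}\sqrt k\,\sigma_j\big)e_0\pm\tfrac12e_{j,i}\qquad(i\le N_j).
\]
\item The \emph{chains} of length $j$ share the mass $\beta2^j\sigma_j/4$ evenly. They are
\[
a\Big(1-\sum_{l\le j}\sigma_l\Big)e_0+\frac1{2\sqrt k}\sum_{l\le j}\chi_le_{l,i_l}\qquad(\chi_l=\pm1,\ i_l\le N_l).
\]
\item The anchor has the remaining mass, which exceeds $3/4$.
\end{itemize}
All atoms have norm at most one. The probes carry the signs that must be learned. The chains will serve as support vectors for many levels at once.

Put $d_{j,i}=w_{j,i}/(2\sqrt k)$. Let $f^\omega$ have $\mu=1$, $b=0$ and $d_{j,i}=\omega_{j,i}\sigma_j$. It has loss $0$ on the probes and chains whose signs all agree with $\omega$, and loss $1$ on the others. The value $B^*=B(f^\omega)$ does not depend on $\omega$ and is below $1/4$.

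\emph{Step 3: every $f^\omega$ is a global minimizer.} Fix any $f$. The quantity $B(f)$ is the average, over all index paths $(i_1,\dots,i_k)$, of
\[
\sum_j\frac{\beta d_j^2}{2\sigma_j}
+\sum_j\frac{\sqrt k\,\sigma_j}{32}\,(\text{mean loss of the $2$ probes of level $j$})
+\sum_j\frac{\beta2^j\sigma_j}4\,(\text{mean loss of the $2^j$ chains of length $j$}).
\]
Here $d_j=d_{j,i_j}$, and only atoms on the path are included. We show that this expression is at least $B^*-\theta/8$ on each path.

By sign symmetry, assume all $d_j\ge0$ and compare with the all-plus choice of $\omega$. The margins of the probes and the chains are at most, respectively,
\[
1+\theta-\tfrac{31}{32}\sqrt k\,\sigma_j\pm\sqrt k\,d_j,\qquad
1+\theta+\sum_{l\le j}(\chi_ld_l-\sigma_l).
\]
Put $h_j=d_j-\sigma_j\ge-\sigma_j$, $H_j=\sum_{l\le j}h_l$ and $H=H_k$. Write $H_\pm=\max\{\pm H,0\}$, and similarly for $h_j$. Let $t$ be the largest $\sigma_j$ for which $h_j<-\sigma_j/16$, and let $t=0$ if there is no such level. Summing geometric series gives
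\begin{equation}\label{neg}
\sum_{j\ge l}(h_j)_-\le\frac{\sigma_l}{12}+\frac{4t}3\qquad(1\le l\le k).
\end{equation}
We now compare each part of the expression with its value at $f^\omega$.
\begin{itemize}
\item[(a)] \emph{Penalty.} By convexity it changes by at least $\beta H$.

\item[(b)] \emph{Probes with a plus sign.} Let $\Pi\ge0$ be their total weighted loss. If $t>0$, the plus probe at the level with $\sigma_j=t$ has margin at most $1+\theta-t/32$. So either $\theta>t/64$, or this probe has loss $1$ and $\Pi\ge t/64$. In every case $t\le64(\theta+\Pi)$.

\item[(c)] \emph{Probes with a minus sign.} The one at level $j$ keeps loss $1$ unless $\sqrt k\,\sigma_j<2\theta$. The total saving is at most $\frac43\cdot\frac{2\theta}{64}=\theta/24$.

\item[(d)] \emph{Chains containing a minus sign.} Suppose a chain of length $j$ with $\chi_l=-1$ has loss below $1$. Then $\theta+H_j-2d_l>-\tau$. By \eqref{neg},
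\[
H+\theta>2\sigma_l-\tau-2\sum_{i\ge l}(h_i)_-\ge\sigma_l-3t .
\]
Take the least $l$ for which this situation occurs. Every chain that yields a saving has length at least $l$ and begins with $l-1$ plus signs. The total saving is therefore at most
\[
\sum_{j\ge l}\frac{\beta2^j\sigma_j}4\,2^{1-l}\le\beta\sigma_l\le\beta(H_++\theta+3t).
\]

\item[(e)] \emph{All-plus chains.} The one of length $j$ has weight $\beta\sigma_j/4$. We claim that their total weighted loss is at least $\beta W$, where $W=H_--\theta-3t$. We may assume $W>0$. By \eqref{neg}, $W\le\sigma_1/12$. Also by \eqref{neg}, the chain of length $j<k$ has margin at most $1-W+\sigma_j/48$. The chain of length $k$ has margin at most $1-W$.

If $W\le\sigma_k/4$, the chain of length $k$ has loss at least $4W/\sigma_k$, which proves the claim. Otherwise choose $j<k$ with $\sigma_j/16<W\le\sigma_j/4$. That chain has margin at most $1-\sigma_j/24$. Its loss is $1$, and its weight is at least $\beta W$.
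\end{itemize}
When we add these five estimates, the terms $\beta(H-H_++H_-)$ cancel. The total change is at least
\[
\Pi-\frac\theta{24}-2\beta\theta-6\beta t\ge(1-384\beta)\Pi-\Big(\frac1{24}+386\beta\Big)\theta\ge-\frac\theta8 .
\]
By Lemma~\ref{lem:anchor}, each $f^\omega$ is a global minimizer.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:assouad} to the pairs of probes. Since $\sigma_j\ge\sqrt\alpha$ and $\sigma_jN_j=\beta V/(4k)$, the expected excess is at least
\[
\frac1{16}\sum_{j=1}^k\min\bigg\{\frac{\sqrt k\,\sigma_j}{32},\ \sqrt{\frac{\sqrt k\,\sigma_jN_j}{32m}}\bigg\}
=\frac k{16}\sqrt{\frac{\beta\alpha}{128\sqrt k}}\gtrsim k^{3/4}\sqrt\alpha .\qedhere
\]
\end{proof}

\subsection{Grading Is Necessary for the Unmodified SVM}
The second term in Theorem~\ref{thm:plain} is also needed, apart from its logarithms.

\begin{proposition}\label{prop:plainlower}
There is a distribution on which, for every $\nu\in[0,1]$, every global minimizer $\hat f$ of $F_S$ satisfies
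\[
\E F(\hat f)-F^*\ge\frac1{10}\min\Big\{1,\frac\alpha{34\nu}\Big\}.
\]
For $\nu=0$ the minimum is read as $1$.
\end{proposition}
\begin{proof}
Spread the mass evenly over the atoms $ae_0+e_i/2$, for $1\le i\le4m^2$. The classifier $(e_0/a,0)$ shows that $F^*\le1/8$. With probability at least $7/8$ the observed indices are distinct. Assume that they are.

Take $t=\alpha/17$, $\mu=1-t$ and $b=0$, with $w_i=2t$ on the observed indices and $w_i=0$ on the others. All training margins equal one, so
\[
F_S(\hat f)\le\frac{(1-t)^2}8+\frac{2t^2}\alpha\le\frac18-\frac\alpha{136}.
\]
Hence $\hat\mu\le1-\alpha/34$. The weights of $\hat f$ vanish on the unobserved indices, which carry mass at least $3/4$. Each of their atoms has loss at least $\varphi(\hat\mu)/2$. Since $(1-\hat\mu^2)/8\le\min\{1,1-\hat\mu\}/4\le\varphi(\hat\mu)/4$, we obtain
\[
F(\hat f)-F^*\ge\Big(\frac38-\frac14\Big)\varphi(\hat\mu)\ge\frac18\min\Big\{1,\frac\alpha{34\nu}\Big\}.
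\]
Multiplying by $7/8$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1/m\le\lambda\le1/16$, $\alpha=1/(\lambda m)$ and $0\le\nu\le1$. For the loss $\varphi_\nu$, with $P$ ranging over all distributions on $\{x\in\R^n:\|x\|\le1\}\times\{\pm1\}$,
\[
\sup_n\ \inf_{\text{\rm learners}}\ \sup_P\ \big(\E F(f)-F^*\big)\ \asymp\ \sqrt\alpha\,\log^{3/4}\frac e{\max\{\nu,\sqrt\alpha\}},
\]
with absolute constants. If $\nu\ge\sqrt\alpha\log^{5/4}(e/\alpha)$, every global minimizer of $\ell_s$-SVM attains this rate.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Theorem~\ref{thm:plain} if $\nu>1/2$, Theorem~\ref{thm:upper} if $\sqrt\alpha\le\nu\le1/2$, and Corollary~\ref{cor:any} otherwise.

For the last claim we check that $\alpha\Lambda^2/\nu\lesssim\zeta$ in Theorem~\ref{thm:plain}. If $\nu\ge\alpha^{1/4}$, this term is $O(\sqrt\alpha)$. If $\nu<\alpha^{1/4}$, then $\Lambda\le4J$, and the term is at most $\sqrt\alpha\,\Lambda^{3/4}$.
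\end{proof}

\section{A polynomial-time refinement algorithm}\label{sec:alg}
Solvers for $\ell_s$-SVM, including the alternating direction method of~\cite{lizhang}, need not return a global minimizer. Proposition~\ref{prop:ray} does not require one. We reach the set $\cR(S)$ by alternating a convex majorization step, of the kind used for the ramp loss in~\cite{collobert}, with a search along a ray.

Let $\varphi=\varphi_\nu$ with $0<\nu\le1/2$. Start from any classifier $f=f^0$, and replace it by $0$ if $F_S(f^0)>1$.
\begin{enumerate}
\item Let $I=\{i:f_i>1-\nu\}$. Replace $f$ by a minimizer of the convex function
\[
G_I(f)=\frac\lambda2\|w\|^2+\frac1{m\nu}\sum_{i\in I}(1-f_i)_++\frac{m-|I|}m .
\]
\item Find $r\in[0,1]$ that minimizes $F_S((1+r)f)$.
\item If $F_S(f)\le F_S((1+r)f)+\sqrt\alpha$, clip the bias and return $f$. Otherwise replace $f$ by $(1+r)f$ and go to step 1.
\end{enumerate}
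Step 1 is a convex quadratic program. Step 2 minimizes a function of one variable with at most $2m+1$ quadratic pieces.

\begin{theorem}\label{thm:alg}
Let $0<\nu\le1/2$, and let $f^0$ depend on $S$ in any way. The algorithm stops after at most $1+\alpha^{-1/2}\le1+\sqrt m$ rounds. Its output $f$ satisfies $F_S(f)\le F_S(f^0)$ and
\[
\E\big[F(f)-F_S(f)\big]\lesssim\sqrt\alpha\,\log^{3/2}\frac e\alpha+\frac\alpha\nu\log^2\frac e\alpha .
\]
\end{theorem}
\begin{proof}
We have $G_I\ge F_S$ everywhere, with equality at the classifier that defines $I$. So step 1 does not increase $F_S$, and its result has $G_I(f)\le1$. Every round except the last lowers $F_S$ by more than $\sqrt\alpha$. This bounds the number of rounds.

The optimality conditions in step 1 give $w=\sum_{i\in I}a_iz_i$ with
\[
0\le a_i\le\alpha/\nu,\qquad \sum_{i\in I}a_iy_i=0,\qquad a_i(1-f_i)=\frac\alpha\nu(1-f_i)_+ .
\]
Consequently
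\[
\|w\|^2\le\|w\|^2+\frac\alpha\nu\sum_{i\in I}(1-f_i)_+=\sum_{i\in I}a_i\le2V\,G_I(f)\le2V .
\]
The output thus lies in $\cH(S)$, and by the stopping rule it lies in $\cR(S)$. Now apply \eqref{raya}.
\end{proof}

\section{Conclusion}
For bounded Euclidean data and $1/m\le\lambda\le1/16$, we have determined the dimension-free minimax rate of the regularized Slide objective at every width, including the hard margin limit. Steepness costs the $3/4$ power of a logarithm. The grading proposed by Li and Zhang also has a provable role. Without it, the global minimizer can miss its population objective by a constant, while a slide only slightly wider than $\sqrt\alpha$ makes that minimizer minimax optimal.

Two logarithmic questions remain open. We do not know whether the factor $\log^2(e/\alpha)$ in Theorem~\ref{thm:plain} can be removed, or whether a polynomial-time refinement can achieve the exponent $3/4$ in place of $3/2$.

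\end{document}
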